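# A Short Proof of the Error Exponent for Maximum-Likelihood Learning of Markov Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (ML) estimation of the structure of a discrete Markov tree from independent samples is considered. Tan, Anandkumar, Tong and Willsky showed that the error exponent is the smallest crossover rate between a non-edge and a true edge on its path. They also showed that exchanging these two gives a dominant error tree, and they bounded the error probability for every sample size. We give a short proof of all three statements. The true tree has maximum weight throughout a closed divergence ball around the true distribution. At a point of this ball where one exchange is tied, the exchanged tree therefore has maximum weight too, and an explicit perturbation makes it the only maximizer. No analysis of trees with several wrong edges is needed, and ties may be broken by any rule.

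**Index Terms:** Chow-Liu algorithm, error exponent, large deviations, maximum-weight spanning tree, tree-structured distributions.

## I. Introduction

Trees are among the few graphical models whose structure can be fitted to data both exactly and efficiently. The Chow-Liu algorithm [2] weights each pair of nodes by its empirical mutual information and returns a maximum-weight spanning tree (MWST), which is an ML estimate of the structure.

How quickly does the probability of a wrong output decay, and which wrong tree is responsible for that rate? Tan, Anandkumar, Tong and Willsky answered both questions in [1, Theorem 5]: among the $d^{d-2}-1$ wrong trees on $d$ nodes, it is enough to consider those obtained from the true tree by exchanging one edge. This paper gives a simpler proof of their theorem.

### A. Main Contributions

The proof in [1] first derives a large-deviation principle (LDP) for each crossover of two empirical mutual informations, using the contraction principle. It then compares trees having two wrong edges with trees having one, by cases according to how the paths of the wrong edges overlap. We replace these steps by two observations.

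1. Let $K$ be the smallest crossover rate. The true tree is an MWST for every distribution within divergence $K$ of the true one. Where the cheapest exchange is tied, the exchanged tree is thus an MWST as well.
2. Any MWST becomes the only MWST after an arbitrarily small change of the distribution (Lemma 2).

Sanov's theorem then shows that the exchanged tree has exponent at most $K$, which matches the union bound.

The second observation takes one paragraph to prove, and it also settles three points that the argument in [1] leaves incomplete:

- The exponents of individual trees are assumed there to exist.
- The crossover set is said to be the closure of its interior because it has no isolated points, which is not sufficient.
- The rate of a crossover is identified with the rate of the exchanged tree, although the output depends on all the other weights too.

No result of [1] is used below. The only large-deviation tools are the textbook bounds on types and Sanov's theorem on a finite alphabet.

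### B. Related Work

Chow and Liu [2] reduced ML estimation to an MWST problem, and Chow and Wagner [3] proved consistency. The closest work is [1], which contains the only earlier proof known to us for general discrete trees. We keep its union bound, and the convexity step in Lemma 3 is essentially Step 2 of its Appendix A. Tan, Anandkumar and Willsky build on [1] in treating Gaussian trees [4] and forests [5]. Tandon, Tan and Zhu [6] obtain exact asymptotics for homogeneous zero-field Ising trees, including the effect of tie-breaking on the prefactor.

The exchange argument in Fact 1 is classical. Bresler and Karzand [7] and Bhattacharyya *et al.* [8] use such arguments in finite-sample analyses of the Chow-Liu algorithm. The idea of moving a distribution toward its ML fit is related to the convexity of logarithmic Voronoi cells, due to Alexandr and Heaton [9]. That move alone does not remove ties when the fit is degenerate, so Lemma 2 perturbs the fit at the same time. We have not found this lemma in earlier work.

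### C. Paper Outline

Section II sets up the problem. Section III treats maximum-weight trees and ties, and Section IV treats crossover rates. The main theorem is proved in Section V, and Section VI concludes. The Appendix proves a converse on which the main theorem does not depend.

## II. System Model and Problem Statement

### A. Graphical Models

Let $\mathcal X$ be a finite alphabet and let $d\ge3$. A *tree* is the edge set of a spanning tree on $\{1,\dots,d\}$. For a distribution $Q$ on $\mathcal X^d$, we write $Q_U$ for its marginal on a node set $U$, and $I(Q_e)$ for the mutual information of a node pair $e$. Entropy and Kullback-Leibler divergence are denoted by $H$ and $D$. Logarithms are natural.

Root a tree $S$ at node 1 and let $\pi(i)$ be the parent of $i$. A distribution $R$ is *Markov on $S$* if

$$
R(\mathbf x)=R_1(x_1)\prod_{i\ne1}W_i(x_i\mid x_{\pi(i)}) \tag{1}
$$

for some stochastic matrices $W_i$. Equivalently, $R$ is a product of nonnegative functions on the edges of $S$. Such an $R$ is *nondegenerate* if it is strictly positive and no $R_e$ with $e\in S$ is a product distribution.

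Every distribution Markov on $S$ is a limit of nondegenerate ones. Indeed, perturb the factors in (1) so that all entries are positive and no $W_i$ has all its rows equal.

### B. Problem Statement

As in [1], the true distribution $P$ is Markov on a tree $T$ and nondegenerate. Let $\widehat P$ be the type (empirical distribution) of $n$ independent samples from $P$. Define the weight

$$
w_Q(S):=\sum_{e\in S}I(Q_e),
$$

and call $S$ an *MWST for $Q$* if it maximizes $w_Q$. The Chow-Liu estimate $T_{\mathrm{ML}}$ is an MWST for $\widehat P$, with ties broken by an arbitrary, possibly random, rule. We study

$$
K_P:=\lim_{n\to\infty}-\frac1n\log\mathbb P(T_{\mathrm{ML}}\ne T),
\qquad
\Upsilon(S):=\lim_{n\to\infty}-\frac1n\log\mathbb P(T_{\mathrm{ML}}=S). \tag{2}
$$

The existence of these limits is part of what we prove. A *dominant error tree* is a minimizer of $\Upsilon(S)$ over $S\ne T$.

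## III. Maximum-Likelihood Trees and Ties

A *swap* of a tree $S$ is a pair $(e,e')$ with $e'\notin S$ and $e\in\mathrm{Path}(e';S)$, the path in $S$ joining the ends of $e'$. Then $S-e+e'$ is again a tree. The *gap* of the swap is the continuous function

$$
\Delta_{e,e'}(Q):=I(Q_e)-I(Q_{e'})=w_Q(S)-w_Q(S-e+e').
$$

**Fact 1 (Cycle Rule).** *If $S$ is an MWST for $Q$, then all its gaps at $Q$ are nonnegative. If all its gaps at $Q$ are positive, then $S$ is the only MWST for $Q$.*

*Proof:* The first claim is immediate. For the second, let $S'\ne S$ be a tree and take $e'\in S'\setminus S$. Some edge $e$ of $\mathrm{Path}(e';S)$ joins the two components of $S'-e'$. The tree $S'-e'+e$ outweighs $S'$ by $\Delta_{e,e'}(Q)>0$. ∎

Let $Q^S$ be the distribution (1) built from the root marginal and the conditional distributions $Q(x_i\mid x_{\pi(i)})$ of $Q$, with undefined rows chosen arbitrarily. It has the same marginals as $Q$ on every node and on every edge of $S$. Expanding the logarithm of (1) gives the identity of Chow and Liu [2],

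$$
D(Q\,\|\,Q^S)=\sum_iH(Q_i)-H(Q)-w_Q(S). \tag{3}
$$

**Lemma 1 (Gaps of a Tree Distribution).** *Let $R$ be Markov on $S$ and let $(e,e')$ be a swap of $S$. Then $\Delta_{e,e'}(R)\ge0$. The inequality is strict if $R$ is strictly positive and $R_e$ is not a product.*

*Proof:* Put $S'=S-e+e'$. Since $R=R^S$, (3) gives $\Delta_{e,e'}(R)=D(R\,\|\,R^{S'})\ge0$. In the case of equality, $R$ factorizes over $S'$, which omits $e=\{i,j\}$. With the other variables held fixed, $R$ is then a function of $x_i$ times a function of $x_j$. If $R$ is strictly positive, comparison with (1) shows that the same holds for $R_e$. ∎

The next lemma is the key step. It holds for every $Q$, including those with zero entries.

**Lemma 2 (Breaking Ties).** *Let $S$ be a tree and let $Q$ be a distribution on $\mathcal X^d$. There are distributions $Q'$ arbitrarily close to $Q$ such that, for every swap $(e,e')$ of $S$,*

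$$
\Delta_{e,e'}(Q)\ge0\quad\Longrightarrow\quad\Delta_{e,e'}(Q')>0 .
$$

*Proof:* Let $R=Q^S$, and choose nondegenerate distributions $R^{(k)}\to R$ that are Markov on $S$. Fix $t\in(0,1)$ and set

$$
Q^{(k)}:=R^{(k)}+t\,(Q-R). \tag{4}
$$

For large $k$ we have $R^{(k)}\ge tR$ entrywise, so $Q^{(k)}$ is a distribution. It converges to $M:=(1-t)R+tQ$. Consider a swap whose gap $\Delta=\Delta_{e,e'}$ is nonnegative at $Q$, and recall that $Q_e=R_e$.

- If $Q_{e'}=R_{e'}$, then $Q^{(k)}$ and $R^{(k)}$ have the same marginals on both $e$ and $e'$. By Lemma 1, $\Delta(Q^{(k)})=\Delta(R^{(k)})>0$.
- If $Q_{e'}\ne R_{e'}$, note that $Q$, $R$ and $M$ have the same node marginals. Strict concavity of entropy therefore gives $I(M_{e'})<(1-t)I(R_{e'})+tI(Q_{e'})$. As $M_e=R_e=Q_e$, we get $\Delta(M)>(1-t)\Delta(R)+t\Delta(Q)\ge0$, using Lemma 1. Hence $\Delta(Q^{(k)})>0$ for large $k$.

Take $Q'=Q^{(k)}$, choosing first $t$ close to 1 and then $k$ large. ∎

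## IV. LDP for Types and Crossover Rates

We use the following standard results; see [10, Ch. 11] and [11, Sec. 2.1].

**Fact 2 (Types and Sanov's Theorem).** *Let $\widehat\mu$ be the type of $n$ independent samples from a strictly positive distribution $\mu$ on $m$ letters.*

*(a) There are $\binom{n+m-1}{n}$ types, and each type $Q$ has probability at most $\exp(-nD(Q\,\|\,\mu))$.*

*(b) Let $\mathcal G$ be nonempty and open relative to the probability simplex, with closure $\mathcal F$. Then $-\frac1n\log\mathbb P(\widehat\mu\in\mathcal G)$ and $-\frac1n\log\mathbb P(\widehat\mu\in\mathcal F)$ both converge to $\min_{Q\in\mathcal F}D(Q\,\|\,\mu)$.*

Let $(e,e')$ be a swap of $T$. Its gap depends only on the marginal on $U=e\cup e'$, a set of three or four nodes. The *crossover rate* of [1] is

$$
J_{e,e'}:=\min\big\{D(Q\,\|\,P_U):\ Q\text{ a distribution on }\mathcal X^U,\ I(Q_e)=I(Q_{e'})\big\}. \tag{5}
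$$

The minimum exists because the constraint set is compact and contains the uniform distribution. It is positive because $\Delta_{e,e'}(P)>0$ by Lemma 1.

**Lemma 3 (Cost of a Crossover).** *If $Q$ is a distribution on $\mathcal X^d$ with $\Delta_{e,e'}(Q)\le0$, then*

$$
D(Q\,\|\,P)\ge D(Q_U\,\|\,P_U)\ge J_{e,e'} .
$$

*Both inequalities are equalities for some $Q$ with $\Delta_{e,e'}(Q)=0$.*

*Proof:* The first inequality is the chain rule. Since $\Delta_{e,e'}(P)>0$, the gap vanishes at $tQ_U+(1-t)P_U$ for some $t\in(0,1]$. Convexity of divergence gives $J_{e,e'}\le tD(Q_U\,\|\,P_U)$, which proves the second. For equality, extend a minimizer in (5) to $\mathcal X^d$ by the conditional distribution $P(\,\cdot\mid x_U)$. ∎

## V. Error Exponent for Structure Learning

### A. The Main Theorem

For a non-edge $e'$, let $r(e')$ be any minimizer of $J_{e,e'}$ over $e\in\mathrm{Path}(e';T)$. Let $e^*$ be any non-edge minimizing $J_{r(e'),e'}$.

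**Theorem 4 (Error Exponent and Dominant Error Tree [1, Theorem 5]).** *For every tie-breaking rule, the limits in (2) exist and*

$$
K_P=J_{r(e^*),e^*}=\min_{e'\notin T}\ \min_{e\in\mathrm{Path}(e';T)}J_{e,e'}>0 . \tag{6}
$$

*The tree $T^*:=T-r(e^*)+e^*$ is a dominant error tree, and $\Upsilon(T^*)=K_P$. Moreover, for all $n\ge1$,*

$$
\mathbb P(T_{\mathrm{ML}}\ne T)\le\frac{(d-1)^2(d-2)}{2}\binom{n+1+|\mathcal X|^4}{n+1}\exp(-nK_P). \tag{7}
$$

*Proof:* Let $K:=J_{r(e^*),e^*}>0$, which is the double minimum in (6).

*Step 1: Errors have exponent at least $K$.* If $T_{\mathrm{ML}}\ne T$, then by Fact 1 some swap of $T$ has $\Delta_{e,e'}(\widehat P)\le0$. By Lemma 3, $D(\widehat P_U\,\|\,P_U)\ge K$ for $U=e\cup e'$. For a fixed swap, Fact 2(a) bounds the probability of this event by

$$
\binom{n+|\mathcal X|^4-1}{n}\exp(-nK)\le\binom{n+1+|\mathcal X|^4}{n+1}\exp(-nK).
$$

There are $(d-1)(d-2)/2$ non-edges, each in at most $d-1$ swaps. The union bound gives (7) with $K$ in place of $K_P$.

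*Step 2: Every tree has an exponent.* Fix a tree $S$. Let $\mathcal F$ be the closed set of distributions for which $S$ is an MWST, and let $\mathcal G$ be the open set on which all its gaps are positive. By Fact 1 and Lemma 2, $\mathcal F$ is the closure of $\mathcal G$. It is nonempty, since it contains the uniform distribution. Whatever the tie-breaking rule,

$$
\{\widehat P\in\mathcal G\}\subseteq\{T_{\mathrm{ML}}=S\}\subseteq\{\widehat P\in\mathcal F\}.
$$

By Fact 2(b), $\Upsilon(S)$ exists and

$$
\Upsilon(S)=\min\{D(Q\,\|\,P):\ S\text{ is an MWST for }Q\}. \tag{8}
$$

*Step 3: The tree $T^*$ has exponent at most $K$.* We first show that

$$
D(Q\,\|\,P)\le K\quad\Longrightarrow\quad T\text{ is an MWST for }Q. \tag{9}
$$

For $0\le t<1$, the mixture $tQ+(1-t)P$ has divergence at most $tK<K$ from $P$. All gaps of $T$ are positive there by Lemma 3, so $T$ is its MWST by Fact 1. Letting $t\to1$ proves (9).

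Lemma 3 supplies a $Q$ with $D(Q\,\|\,P)=K$ and $\Delta_{r(e^*),e^*}(Q)=0$, that is, $w_Q(T^*)=w_Q(T)$. By (9), $T^*$ is an MWST for this $Q$. By (8), $\Upsilon(T^*)\le K$.

Combining this with Step 1,

$$
\exp(-nK-o(n))\le\mathbb P(T_{\mathrm{ML}}=T^*)\le\mathbb P(T_{\mathrm{ML}}\ne T)\le\exp(-nK+o(n)).
$$

Thus $K_P=\Upsilon(T^*)=K$. Step 1 also gives $\Upsilon(S)\ge K$ for every $S\ne T$, so $T^*$ is dominant. ∎

*Remark 1:* In [1], the crossover rate is first introduced as the decay rate of $\mathbb P(\Delta_{e,e'}(\widehat P)\le0)$ and is then identified with (5). For every swap of $T$, this identification also follows from the lemmas above. Apply Lemma 2 to the tree $T-e+e'$ and its swap $(e',e)$. It shows that $\{\Delta_{e,e'}\le0\}$ is the closure of $\{\Delta_{e,e'}<0\}$. By Fact 2(b) and Lemma 3, the decay rate exists and equals $J_{e,e'}$. Theorem 4 therefore holds with either definition.

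### B. The Set of All Dominant Error Trees

When a minimizer is not unique, [1] selects one arbitrarily. Theorem 4 shows that every selection of $e^*$ and $r(e^*)$ yields a dominant error tree. One may further ask whether a tree with several wrong edges can have exactly the same exponent. The comparison in [1, Appendix B] is a non-strict inequality and leaves this open. The answer is no.

**Proposition 5 (No Other Dominant Trees).** *Every dominant error tree equals $T-e+e'$ for a swap of $T$ with $J_{e,e'}=K_P$.*

*Proof (Sketch):* Otherwise two swaps, made of four distinct pairs, are tied at one $Q$ with $D(Q\,\|\,P)=K_P$. The ratio $Q/P$ then factorizes over each swap separately, and hence over single nodes. This contradicts the nondegeneracy of $P$. The full proof is in the Appendix. ∎

## VI. Conclusion

The error exponent of the Chow-Liu algorithm is the radius of the divergence ball around $P$ that first touches a tie between the true tree and one of its single-edge exchanges. The perturbation (4) breaks that tie in favor of the exchanged tree. This yields the theorem of [1] and, through (8), the exponent of every other tree. None of these exponents depends on the tie-breaking rule.

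## Appendix: Proof of Proposition 5

Write $K=K_P$. We use a standard property of I-projections [12]: a minimizer of divergence from a strictly positive distribution over a convex set has support containing the support of every member of the set. This holds because $u\log u$ has slope $-\infty$ at $0$.

*Step 1: Two ties.* Let $S$ be dominant. By (8), it is an MWST for some $Q$ with $D(Q\,\|\,P)=K$. By (9), so is $T$. The exchange in the proof of Fact 1 gives a swap $(e_1,e_1')$ of $T$ with $e_1\notin S$ and $e_1'\in S$ such that $S_1:=S-e_1'+e_1$ is a tree. Its gap at $Q$ is nonpositive by the maximality of $S$ and nonnegative by that of $T$. So the gap is zero, $J_{e_1,e_1'}=K$ by Lemma 3, and $S_1$ is an MWST for $Q$.

If $S_1=T$, we are done. Otherwise the same argument for $S_1$ gives a second swap $(e_2,e_2')$ of $T$ with zero gap, where $e_2\notin S_1$ and $e_2'\in S_1$. The two-edge forests $F_k:=\{e_k,e_k'\}$, $k=1,2$, then have no edge in common. We derive a contradiction.

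*Step 2: $Q/P$ factorizes over each $F_k$.* Let $\mathcal L_k$ be the set of distributions with the same marginals as $Q$ on $e_k$ and $e_k'$. By Lemma 3, $Q$ minimizes $D(\,\cdot\,\|\,P)$ over $\mathcal L_k$.

One member of $\mathcal L_k$ is obtained by coupling these two marginals independently (conditionally on their common node, if there is one) and making the remaining variables independent and uniform. Hence the support of $Q$ is exactly

$$
\{\mathbf x:\ Q_{e_k}(x_{e_k})\,Q_{e_k'}(x_{e_k'})>0\}.
$$

On this set, Lagrange multipliers for the linear constraints show that $\log(Q/P)$ is a function of $x_{e_k}$ plus a function of $x_{e_k'}$. The indicator of the set factorizes in the same way as $Q/P$. Thus the distribution $G$ proportional to $Q/P$ factorizes over $F_k$ on all of $\mathcal X^d$, for both values of $k$.

*Step 3: $G$ is a product over nodes.* If it is not, then some edge $\{u,w\}$ of $F_1$ carries dependent variables under $G$. Its ends must be connected in $F_2$, so $F_2=\{\{u,v\},\{v,w\}\}$ for some $v$. Then $x_u-x_v-x_w$ is a Markov chain under $G$, so $x_u$ and $x_v$ are dependent too. Hence $v$ is connected to $u$ in $F_1$. The second edge of $F_1$ must then be $\{u,v\}$ or $\{v,w\}$, which is impossible since both lie in $F_2$. Therefore

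$$
Q(\mathbf x)=P(\mathbf x)\prod_{l=1}^d c_l(x_l),\qquad c_l\ge0. \tag{10}
$$

*Step 4: The contradiction.* By (10), $Q$ is Markov on $T$ and strictly positive on a product of sub-alphabets. The proof of Lemma 1 does not require the nodes to share an alphabet, so it applies on this product. Writing $e=e_1=\{i,j\}$, the zero gap forces $Q_e=Q_iQ_j$.

Every product distribution $A$ on the pair $e$ satisfies $D(A\,\|\,P_e)\ge K$. Indeed, its extension by $P(\,\cdot\mid x_e)$ has the same divergence and has $\Delta_{e_1,e_1'}\le0$, so Lemma 3 applies. In particular,

$$
K=D(Q\,\|\,P)\ge D(Q_e\,\|\,P_e)\ge K .
$$

Equality in the chain rule gives $Q/P=Q_e/P_e$. Also, $Q_iQ_j$ minimizes $D(\,\cdot\,\|\,P_e)$ among product distributions. Applying the support property to one factor at a time shows that $Q_i$ and $Q_j$ are strictly positive, and hence so is $Q$. Now (10) gives

$$
P_e(x_i,x_j)=\frac{Q_i(x_i)\,Q_j(x_j)}{\prod_l c_l(x_l)} .
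$$

So $P_e$ is a product distribution, contrary to the nondegeneracy of $P$. ∎
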